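\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Abb}{\mathbb{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\loki{\textsc{loki}\xspace}
\def\thor{\textsc{thor}\xspace}
\def\slols{\textsc{slols}\xspace}
\def\aggrevated{\textsc{AggreVaTeD}\xspace}
\def\daggered{\textsc{DAggereD}\xspace}
\def\ullr{\textsc{ullr}\xspace}
\def\sif{\textsc{sif}\xspace}

\title{From a Suboptimal Expert to the Optimal Policy by Mirror Descent}
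\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that combine imitation learning (IL) and reinforcement learning (RL)
typically guarantee a one-step improvement over a suboptimal expert, or a local
optimum. We show that mirror descent reaches the global optimum if the policy
gradient is truncated at suitable stopping times. We consider KL-regularized
problems at temperature $\beta$ whose optimal policy is log-linear in $d$
features. The learner has a critic, such as the expert's value function, whose
error varies by at most $b\beta$ across the states of each time step. If
$b\le 1/(32\sqrt d)$, a polynomial-time algorithm converges to the optimum at
rate $\tilde O(1/N)$ under arbitrary stochastic dynamics. This threshold depends
on neither the horizon nor the target accuracy, so the critic's error leaves no
bias. The algorithm needs no state resetting, coverage, or Bellman completeness.
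For deterministic systems, a second algorithm tolerates any $b$ at a
dimension-free cost $e^{O(b)}$, and no dimension-free bound can avoid this
exponential. Under the same assumptions, policy gradient started at the expert
can stall with a loss linear in the horizon.
\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) with a parametric policy is a nonconvex problem,
because changing the policy changes the states on which it is judged. Global
guarantees for policy gradient methods therefore usually assume that the data
cover the states of the optimal policy, and that the value of every policy met
during learning can be approximated (Agarwal et al., 2021).

Imitation learning (IL) needs neither assumption. It reduces to online convex
optimization and asks only that the policy class represent its target (Ross et
al., 2011). That target, however, is the expert or a one-step improvement of it
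(Ross and Bagnell, 2014). A small error at each step then adds up to a large loss
over a long horizon.

Several methods combine the two approaches (Chang et al., 2015; Sun et al.,
2018). Cheng et al.\ (2018) described such methods as mirror descent with
different first-order oracles. They proposed \loki, which imitates for a random
number of iterations and then follows the policy gradient, and they took policy
gradient started at the expert as the ideal use of an expert. In their
experiments, the methods that rely on the expert's value function did poorly on
the harder tasks, which they attributed to errors in its estimate. This raises
the question of whether some oracle can use an inaccurate value function, keep
the weak requirements and fast rate of IL, and still converge to the
\emph{optimal} policy.

In this paper, we construct two such oracles for KL-regularized problems. The
first, \ullr (Uncertainty-Limited Lookahead Reinforcement), cuts each episode
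wherever the learner's accumulated uncertainty reaches a constant, and consults
the critic only at the cuts. It acts like an imitation gradient when uncertainty
is large and like the policy gradient when it is small. If the optimal policy is
log-linear and the critic's error is below a horizon-independent threshold, \ullr
converges to the global optimum at rate $\tilde O(1/N)$ under any dynamics
(Theorem~\ref{th:ullr}). The critic can be replaced by roll-outs of a black-box
expert. The second oracle, \sif (Self-Imitation up to the First alarm), handles
critic errors of any constant size in deterministic systems
(Theorem~\ref{th:sif}). Neither method resets the system to a chosen state. We
also give a problem covered by both theorems on which \loki, and its ideal
benchmark, make no progress beyond the expert.

\section{PROBLEM DEFINITION}

We consider a Markov decision process (MDP) with horizon $H$, a finite action set
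$\Abb$, and rewards $r_h\in[0,1]$. The state space is arbitrary and each state
carries its time index. Every episode starts from a fresh random state $s_1$.
Given a reference policy $\mu$ with full support and a temperature $\beta>0$, the
goal is to maximize
\[
J(\pi)=\E_\pi\Big[\sum_{h=1}^H\Big(r_h-\beta\log\frac{\pi(a_h|s_h)}{\mu(a_h|s_h)}\Big)\Big].
\]
Uniform $\mu$ gives maximum-entropy RL, and a pretrained $\mu$ gives the usual
fine-tuning objective. Let $V_\pi$ be the corresponding value function, let
$V^\star=\sup_\pi V_\pi$, and let
$Q^\star(s,a)=\E[r_h+V^\star(s_{h+1})\mid s_h=s,a_h=a]$. All value functions
vanish at step $H+1$. We write $\pi^\star$ for the optimal policy and $\pi^e$ for
the expert. The following facts are standard.

\begin{lemma}[Geist et al., 2019; Mei et al., 2020]\label{lm:pd}
It holds that $\pi^\star(a|s)=\mu(a|s)\exp((Q^\star(s,a)-V^\star(s))/\beta)$ and,
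for every policy $\pi$,
\[
J(\pi^\star)-J(\pi)=\beta\,\E_\pi\Big[\sum_{h=1}^H\log\frac{\pi(a_h|s_h)}{\pi^\star(a_h|s_h)}\Big].
\]
\end{lemma}

The learner uses the policies
$\pi_\theta(a|s)\propto\mu(a|s)\exp\lr{\theta}{\phi(s,a)}$. The features
$\phi(s,a)\in\mathbb R^d$ satisfy $\norm{\phi(s,a)-\phi(s,a')}_2\le1$. The
parameter lies in a closed convex set $\Theta\ni0$ of diameter at most $D$, where
$D\ge1$. We make two assumptions.

\begin{assumption}\label{as:real}
$\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:critic}
The learner can evaluate a critic $\hat V$ with values in $[0,H]$, equal to $0$
at step $H+1$. Its error $\Delta=(\hat V-V^\star)/\beta$ satisfies
$|\Delta(s)-\Delta(s')|\le b$ whenever $s$ and $s'$ have the same time index.
\end{assumption}

Assumption~\ref{as:real} concerns one policy only. It gives
$|\log(\pi^\star/\pi_\theta)|\le D$ on $\Theta$, and we also have
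$|\log(\pi_\theta/\mu)|\le D$. Assumption~\ref{as:critic} allows an unknown
offset at every time step. If $\hat V=V_{\pi^e}$, the expert may therefore lose a
constant at each step, provided that its remaining loss is similar from all states.

\section{FIRST-ORDER METHODS WITH A CRITIC}

\subsection{MIRROR DESCENT}

We follow the framework of Cheng et al.\ (2018). In iteration $n$, an oracle
returns an ascent direction $g_n$. The learner picks a positive definite matrix
$F_{n+1}$ and sets
\begin{equation}\label{eq:md}
\theta_{n+1}=\argmin_{\theta\in\Theta}\;-\eta\lr{g_n}{\theta}+\tfrac12\norm{\theta-\theta_n}^2_{F_{n+1}},
\end{equation}
where $\norm{x}_F^2=x^\top Fx$. This is the projection of
$\theta_n+\eta F_{n+1}^{-1}g_n$ onto $\Theta$ in that norm. With
$u_n=\theta^\star-\theta_n$, it follows that
\begin{equation}\label{eq:step}
\norm{u_{n+1}}^2_{F_{n+1}}\le\norm{u_n}^2_{F_{n+1}}-2\eta\lr{g_n}{u_n}+\eta^2\norm{g_n}^2_{F_{n+1}^{-1}}.
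\end{equation}
We therefore look for an oracle that points toward $\theta^\star$, whether or not
it increases $J$ locally.

\subsection{FIRST-ORDER ORACLES}

Along a trajectory, the learner observes the residuals
\[
\delta_h=\frac{r_h+\hat V(s_{h+1})-\hat V(s_h)}{\beta}-\log\frac{\pi_\theta(a_h|s_h)}{\mu(a_h|s_h)}.
\]
By Lemma~\ref{lm:pd},
\begin{equation}\label{eq:res}
\delta_h=\log\frac{\pi^\star(a_h|s_h)}{\pi_\theta(a_h|s_h)}+\Delta(s_{h+1})-\Delta(s_h)+\xi_h,
\end{equation}
where $\xi_h=(r_h+V^\star(s_{h+1})-Q^\star(s_h,a_h))/\beta$ has mean zero given
the history up to $a_h$. Thus a residual is a noisy measurement of the optimal
policy's log-likelihood, and the critic's errors telescope over a window of
steps. Existing oracles fix the window length $k$ in advance:
\begin{equation}\label{eq:trunc}
G_k(\theta)=\E_{\pi_\theta}\Big[\sum_{h=1}^H\nabla_\theta\log\pi_\theta(a_h|s_h)\sum_{i=h}^{\min\{h+k-1,H\}}\delta_i\Big].
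\end{equation}
Table~\ref{tab} lists their regularized forms.

\begin{table}[h]
\centering
\caption{First-order oracles.}\label{tab}
\medskip
\begin{tabular}{ll}
Method & Direction\\\hline
\daggered (Cheng et al., 2018) & descent direction of the divergence from $\pi^e$\\
\aggrevated (Sun et al., 2017) & $G_1$\\
\thor (Sun et al., 2018) & $G_k$ for a fixed $k$\\
Policy gradient & $G_H=\nabla_\theta J/\beta$\\
\slols (Cheng et al., 2018) & a convex combination of $G_1$ and $G_H$\\
\ullr (Section~\ref{sec:ullr}) & windows end when uncertainty has accumulated\\
\sif (Section~\ref{sec:sif}) & the window ends when residuals have accumulated
\end{tabular}
\end{table}

\section{LIMITS OF EXISTING ORACLES}\label{sec:limits}

Our assumptions do not make the optimization landscape benign. The proof of the
next result is in Appendix~\ref{app:limits}.

\begin{proposition}\label{pr:stuck}
For every even $H$ there is a deterministic MDP, with $d=1$, $|\Abb|=2$, and
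constants $\beta$ and $D$, and an expert $\pi^e=\pi_{\theta^e}$, such that:
\begin{enumerate}
\item Assumptions~\ref{as:real} and~\ref{as:critic} hold with
$\hat V=V_{\pi^e}$ and $b=1/32$;
\item $\theta^e$ is a local maximum of $J$, and the first five oracles of
Table~\ref{tab} vanish there;
\item $J(\pi^\star)-J(\pi^e)\ge\beta H/400$.
\end{enumerate}
\end{proposition}

On this problem, perfect imitation followed by exact policy gradients returns the
expert. An informal calculation suggests the remedy. Suppose that
$\log(\pi^\star/\pi_\theta)$ accumulates variance $v$ over a window. The useful
part of $\lr{g}{\theta^\star-\theta}$ is then $v$. The critic's error contributes
about $b\sqrt v$, and the effect of actions on the policy's own later mistakes
contributes about $v^{3/2}$. The window is reliable when $b^2\ll v\ll1$. So its
length should depend on the states visited and should grow as the policy improves.

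\section{UNCERTAINTY-LIMITED LOOKAHEAD}\label{sec:ullr}

The learner does not know $v$. It can, however, bound $v$ by maintaining an
ellipsoid $\{\theta':\norm{\theta'-\theta_n}_{F_n}\le1\}$ that contains
$\theta^\star$. The matrix $F_n$ also serves as the metric of mirror descent.

\subsection{ALGORITHM: \ullr}

We first describe the oracle at a given pair $(\theta,F)$.

\paragraph{Data Collection}
Call a state $s$ \emph{wide} if
$\max_{a,a'}\norm{\phi(s,a)-\phi(s,a')}_{F^{-1}}>1$, and \emph{narrow} otherwise.
The behavior policy $\nu$ equals $\pi_\theta$ at narrow states. At a wide state,
it is uniform on a maximizing pair of actions. Define
\[
\psi(s,a)=\phi(s,a)-\E_{\tilde a\sim\nu(\cdot|s)}[\phi(s,\tilde a)],\qquad
\Sigma(s)=\E_{a\sim\nu(\cdot|s)}[\psi(s,a)\psi(s,a)^\top].
\]
Run $\nu$ for two independent episodes, and mark the second with primes. Taking
differences between them will cancel the critic's unknown offsets. Let
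\[
x_h=\psi(s_h,a_h)-\psi(s_h',a_h'),\qquad C_h=\Sigma(s_h)+\Sigma(s'_h),\qquad w_h=\tr(F^{-1}C_h),
\]
and write $\bar C=\sum_hC_h$ and $\bar w=\sum_hw_h$.

\paragraph{Windows}
Set $j_1=1$. Given $j_k\le H$, let $j_{k+1}$ be the first $i\in(j_k,H]$ with
$\sum_{j_k<h\le i}w_h>1/4$, or $H+1$ if there is none. The windows
$I_k=\{j_k,\dots,j_{k+1}-1\}$ partition $\{1,\dots,H\}$. The oracle returns
\begin{equation}\label{eq:ullr}
g=\sum_kS_kR_k,\qquad S_k=\sum_{h\in I_k}x_h,\qquad R_k=\sum_{h\in I_k}(\delta_h-\delta_h').
\end{equation}
The first step of a window does not count toward that window's budget, and a wide
state always opens a new window.

\begin{algorithm}[h]
\caption{\ullr}\label{alg:ullr}
\begin{algorithmic}[1]
\REQUIRE $N\ge2$, a critic $\hat V$, and any $\theta_1\in\Theta$
\STATE Set $Y=H(2D+3/\beta)$, $\alpha=2+4\log N$, $\eta=1/(5000\,\alpha dHY^2)$, and $F_1=I/(4D^2)$
\FOR{$n=1,\dots,N$}
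\STATE Query the oracle at $(\theta_n,F_n)$ to get $g_n$, $\bar C_n$, and $\bar w_n$
\STATE Set $\rho_n=\eta\bar w_n/(16d)$ and $F_{n+1}=(1-\rho_n)F_n+\rho_nF_1+\frac\eta2\bar C_n$
\STATE Compute $\theta_{n+1}$ by \eqref{eq:md}
\ENDFOR
\STATE Return $\pi_{\theta_K}$, with $K$ uniform on $\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ullr} is a natural gradient method with an accumulated Fisher
matrix. The forgetting rate $\rho_n$ enlarges the ellipsoid slightly, to absorb
the critic's error. An iteration takes $O(H|\Abb|^2d^2+d^3)$ arithmetic
operations and one projection.

\subsection{ANALYSIS}

The analysis has two steps. We first show that the oracle behaves like the
gradient of a concave quadratic maximized at $\theta^\star$, up to a slack
proportional to the learner's uncertainty. We then show that forgetting pays for
this slack. The proofs are in Appendix~\ref{app:ullr}.

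\begin{lemma}\label{lm:oracle}
Under Assumptions~\ref{as:real} and~\ref{as:critic}, suppose
$u=\theta^\star-\theta$ satisfies $\norm{u}_F\le1$. Then
\[
\E\lr{g}{u}\ge\tfrac14\,\E[u^\top\bar Cu]-4b^2\,\E[\bar w].
\]
\end{lemma}

The critic's error is charged once per cut, and there are at most $4\bar w$ cuts.
The slack therefore vanishes as the learner becomes certain, even though the
critic never improves.

\begin{theorem}\label{th:ullr}
Suppose Assumptions~\ref{as:real} and~\ref{as:critic} hold with
$b\le1/(32\sqrt d)$. In any such MDP, \ullr uses $2N$ episodes and satisfies
\[
\E[J(\pi^\star)-J(\pi_{\theta_K})]
\le\frac\beta N\Big(\frac{8dY\log(N+1)}{\eta}+HD\Big)
=O\Big(\frac{\beta\,d^2H^4(D+1/\beta)^3\log^2N}{N}\Big).
\]
\end{theorem}

The rate $\tilde O(1/N)$ is the rate that Cheng et al.\ (2018) give for matching
the expert in the imitation phase of \loki. Here the benchmark is the optimal
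policy. The bound has no additive term in $b$ and no distribution mismatch
coefficient, and it does not depend on the number of states or actions.

The expert's value function need not be estimated at all.

\begin{corollary}\label{co:rollout}
Suppose the learner has no critic but can let an expert finish any episode.
Suppose Assumption~\ref{as:real} holds, and the expert's expected remaining reward
satisfies the error condition of Assumption~\ref{as:critic} with
$b\le1/(32\sqrt d)$. Then the bound of Theorem~\ref{th:ullr} is achieved with $4N$
episodes and no resets.
\end{corollary}

\section{CRUDE CRITICS IN DETERMINISTIC SYSTEMS}\label{sec:sif}

Suppose now that rewards and transitions are deterministic. The initial state is
still random and cannot be repeated. In this section the policy class may be any
family for which $\theta\mapsto\log\pi_\theta(a|s)$ is concave, with gradient of
norm at most $1$ on $\Theta$. Log-linear policies are one example.

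\subsection{ALGORITHM: \sif}

Let $L_h=\prod_{i\le h}\pi^\star(a_i|s_i)/\pi_\theta(a_i|s_i)$. Since $\xi_h=0$,
equation~\eqref{eq:res} gives
\begin{equation}\label{eq:Z}
Z_h:=\sum_{i\le h}\delta_i=\log L_h+\Delta(s_{h+1})-\Delta(s_1).
\end{equation}
Put $B=2b+1$. Call a number $m_h$ \emph{calibrated} if
$|\Delta(s_{h+1})-\Delta(s_1)-m_h|\le B$ on every trajectory. An \emph{alarm}
occurs at step $h$ if $Z_h-m_h\ge B+1$. When $m_h$ is calibrated, an alarm
certifies that $\log L_h\ge1$, so the prefix is worth imitating.

The behavior policy is $\nu=(H\pi_\theta+\mathrm{Unif}(\Abb))/(H+1)$. Define
\[
q_h=\prod_{i\le h}\frac{\pi_\theta(a_i|s_i)}{\nu(a_i|s_i)},\qquad
\Psi_h=\sum_{i\le h}\nabla_\theta\log\pi_\theta(a_i|s_i),\qquad
\Omega=e^{2B+2}(H+1)|\Abb|.
\]

\paragraph{Calibration Phase}
Let $M=H+\lceil H^2D^2\rceil$ and $n_0=\lceil8\Omega^2\log(2MN)\rceil$. Start from
any $\theta\in\Theta$ and determine $m_1,\dots,m_H$ in order. To find $m_h$, run a
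batch of $n_0$ episodes. If one of them has an alarm at a step $i<h$, replace
$\theta$ by the Euclidean projection of $\theta+\Psi_i/H^2$ onto $\Theta$, using
that episode, and run a new batch. Otherwise, let $m_h$ be the logarithm of the
batch mean of $q_he^{Z_h}$. If $M$ batches in total do not suffice, set the
remaining $m_h$ to zero.

\paragraph{Self-Imitation Phase}
In each of $N$ iterations, run one episode. Let $\tau$ be the step of its first
alarm, or $H$ if there is none. Use the oracle
\begin{equation}\label{eq:sif}
g=W\Psi_\tau,\qquad W=q_\tau\exp\big(Z_\tau-m_\tau+2B\,\one{\text{alarm}}\big)
\end{equation}
in \eqref{eq:md}, with $F_n=I$ and $\eta=D/(He^{3B}\Omega\sqrt N)$. Return a
uniformly random iterate $\pi_{\theta_K}$.

\subsection{ANALYSIS}

For a complete episode without an alarm, $W$ is the exact importance weight of
$\pi^\star$, up to a factor that depends only on $s_1$. At an alarm, $W$ errs only
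by giving more weight to a prefix that is known to help. This leads to the
following results, proved in Appendix~\ref{app:sif}.

\begin{lemma}\label{lm:sif}
Under Assumption~\ref{as:real}, if $m_1,\dots,m_H$ are calibrated, the oracle
\eqref{eq:sif} satisfies $\norm{g}_2\le He^{3B}\Omega$ and, for every
$\theta\in\Theta$,
\[
\E\lr{g}{\theta^\star-\theta}\ge\frac{J(\pi^\star)-J(\pi_\theta)}{3\beta HDe^{B}}.
\]
\end{lemma}

\begin{theorem}\label{th:sif}
Suppose rewards and transitions are deterministic, and
Assumptions~\ref{as:real} and~\ref{as:critic} hold with any known $b$. Then \sif
uses at most $N+Mn_0$ episodes and satisfies
\[
\E[J(\pi^\star)-J(\pi_{\theta_K})]=O\Big(\frac{\beta\,|\Abb|H^3D^2e^{12b}}{\sqrt N}\Big).
\]
\end{theorem}

This bound does not depend on $d$, and it stays polynomial for $b=O(\log H)$. We
have not optimized the constant $12$, but any dimension-free bound must be
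exponential in $b$.

\begin{proposition}\label{pr:lower}
For every integer $b\ge1$ and every algorithm that uses $N$ episodes, there is a
log-linear instance of Theorem~\ref{th:sif}, with $|\Abb|=2$, $H=1/\beta=b$, and
$D=2b^{3/2}$, on which the expected suboptimality is at least $0.3-(N+1)2^{-b}$.
\end{proposition}

\section{RELATED WORK}

We first compare with other ways of combining IL and RL. The method of Chang et
al.\ (2015) and \loki give guarantees relative to the expert and to local
improvements. \thor (Sun et al., 2018) is the closest algorithm to \ullr. Its
analysis assumes a policy that solves the truncated problem at every state, and
its bound retains a term proportional to the critic's error at any fixed
truncation length. Theorem~\ref{th:ullr} analyzes the stochastic gradient
iteration itself and has no such term.

Global guarantees for log-linear policy gradient methods (Agarwal et al., 2021;
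Cayci et al., 2024) involve distribution mismatch, and additive errors for
approximating the values of all iterates. Bhandari and Russo (2024) rule out
suboptimal stationary points under policy realizability when each time step has
its own parameters and the initial distribution is exploratory. For KL-regularized
problems, Zhao et al.\ (2025) obtain logarithmic regret under Bellman
completeness. Xie et al.\ (2024) work with policy realizability in deterministic
systems, but their objective is nonconvex. Foster et al.\ (2025) give an efficient
algorithm when $Q^\star$ is linear and resets are available. For general classes
in unregularized RL, policy realizability alone is insufficient even with resets
(Krishnamurthy et al., 2025). To our knowledge, Theorem~\ref{th:ullr} is the first
polynomial-time guarantee for general stochastic dynamics that needs only a
realizable optimal policy and a critic whose error does not shrink with the
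horizon or the target accuracy.

In deterministic systems, a crude critic suffices to \emph{sample} from
$\pi^\star$, by backtracking (Sinclair and Jerrum, 1989; Rohatgi et al., 2025) or
by particle filtering (Golowich et al., 2026a). Both require resets. With resets,
cloning their output would give a result like Theorem~\ref{th:sif}. The closest
work to \sif is Golowich et al.\ (2026b). Their introductory algorithm already
stops when an estimated likelihood ratio becomes large, and uses that prefix to
halve a finite class, which it enumerates. Theorem~\ref{th:sif} combines this
stopping rule with weights that make it a first-order oracle, with one episode per
initial state and unknown normalizers. These sampling results do not cover
uncontrolled stochastic transitions.

Finally, several of our tools are borrowed. The metric of \ullr follows the online
Newton step (Hazan et al., 2007) and ellipsoidal set-membership identification
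(Fogel and Huang, 1982). The factor $\sqrt d$ is familiar from misspecified linear
models (Lattimore et al., 2020). Uncertainty-dependent lookahead (Buckman et al.,
2018) and baselines from additional episodes (Kool et al., 2019) are used in
practice. Weighted imitation of one's own trajectories appears in Peters and
Schaal (2007), Kappen and Ruiz (2016), and Oh et al.\ (2018).

\section{CONCLUSION}

A suboptimal expert can offer more than an initial condition. When its value
function is consulted at suitable stopping times, mirror descent converges to the
globally optimal policy, including on problems where policy gradient cannot leave
the expert. Our results concern the regularized objective, assume exact
realizability, and have not been tested empirically. We do not know whether the
factor $1/\sqrt d$ is necessary for polynomial-time learning under stochastic
dynamics.

\subsubsection*{References}
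{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. \emph{Operations Research}.

Buckman, J., Hafner, D., Tucker, G., Brevdo, E., and Lee, H. (2018). Sample-efficient reinforcement learning with stochastic ensemble value expansion. \emph{NeurIPS}.

Cayci, S., He, N., and Srikant, R. (2024). Convergence of entropy-regularized natural policy gradient with linear function approximation. \emph{SIAM Journal on Optimization}.

Chang, K.-W., Krishnamurthy, A., Agarwal, A., Daum\'e III, H., and Langford, J. (2015). Learning to search better than your teacher. \emph{ICML}.

Cheng, C.-A., Yan, X., Wagener, N., and Boots, B. (2018). Fast policy learning through imitation and reinforcement. \emph{UAI}.

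Fogel, E. and Huang, Y. F. (1982). On the value of information in system identification: Bounded noise case. \emph{Automatica}.

Foster, D., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.

Geist, M., Scherrer, B., and Pietquin, O. (2019). A theory of regularized Markov decision processes. \emph{ICML}.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D., and Krishnamurthy, A. (2026a). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

Golowich, N., Moitra, A., and Rohatgi, D. (2026b). The power of test-time training for approximate sampling. arXiv:2606.11437.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}.

Kappen, H. and Ruiz, H. (2016). Adaptive importance sampling for control and inference. \emph{Journal of Statistical Physics}.

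Kool, W., van Hoof, H., and Welling, M. (2019). Buy 4 REINFORCE samples, get a baseline for free! \emph{ICLR Workshop}.

Krishnamurthy, A., Li, G., and Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

Lattimore, T., Szepesv\'ari, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}.

Mei, J., Xiao, C., Szepesv\'ari, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. \emph{ICML}.

Oh, J., Guo, Y., Singh, S., and Lee, H. (2018). Self-imitation learning. \emph{ICML}.

Peters, J. and Schaal, S. (2007). Reinforcement learning by reward-weighted regression for operational space control. \emph{ICML}.

Rohatgi, D., Shetty, A., Saless, D., Li, Y., Moitra, A., Risteski, A., and Foster, D. (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

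Ross, S. and Bagnell, J. A. (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Ross, S., Gordon, G., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}.

Sun, W., Bagnell, J. A., and Boots, B. (2018). Truncated horizon policy search: Combining reinforcement learning and imitation learning. \emph{ICLR}.

Sun, W., Venkatraman, A., Gordon, G., Boots, B., and Bagnell, J. A. (2017). Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. \emph{ICML}.

Xie, T., Foster, D., Krishnamurthy, A., Rosset, C., Awadallah, A., and Rakhlin, A. (2024). Exploratory preference optimization. arXiv:2405.21046.

Zhao, H., Ye, C., Xiong, W., Gu, Q., and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
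\par}

\appendix

\section{Proof of Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{pr:stuck}]
Let $\Abb=\{0,1\}$, let $\mu$ be uniform, and let $\beta=1/8$. The MDP consists of
$H/2$ copies of a two-step block. A block starts in a state $o$. Action $a$ leads
to a state $y_a$, from which both actions lead to the next block. For a small
constant $\lambda>0$, set
\[
\phi(o,a)=\lambda a,\quad\phi(y_1,a)=a,\quad\phi(y_0,a)=0,\quad
\Theta=[-1/\lambda,0],\quad\theta^\star=-4.
\]
The rewards are $r(s,a)=\frac12+\beta\log(2\pi_{\theta^\star}(a|s))\in[0,1]$. By
backward induction, $V^\star=(H-h+1)/2$ at step $h$ and
$\pi^\star=\pi_{\theta^\star}$.

Let $\sigma$ be the logistic function and $\kl$ the divergence between Bernoulli
laws. By Lemma~\ref{lm:pd},
$J(\pi^\star)-J(\pi_\theta)=\frac{\beta H}{2}\ell(\theta)$, where
\[
\ell(\theta)=\kl(\sigma(\lambda\theta),\sigma(-4\lambda))+\sigma(\lambda\theta)\,\kl(\sigma(\theta),\sigma(-4)).
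\]
Put $c=\kl(0,\sigma(-4))=\log(1+e^{-4})\in(0.018,0.019)$. As $\lambda\to0$, the
function $t\mapsto\ell(t/\lambda)$ converges uniformly on $[-2c,-c/2]$ to
\[
\ell_0(t)=\kl(\sigma(t),1/2)+c\,\sigma(t).
\]
Since $\ell_0'(t)=\sigma'(t)(t+c)$, its unique minimizer is the interior point
$-c$. Also $\ell_0>c/3$ on this interval. Hence, for a small fixed $\lambda$,
$\ell$ has a local minimizer $\theta^e<-4$ in the interior of $\Theta$, with
$\ell(\theta^e)\ge c/3$. As $c/6>1/400$, item 3 follows.

Take $\hat V=V_{\pi^e}$, which lies in $[0,H]$. Each odd step has one state. At an
even step, the two values of $\Delta$ differ by
$\kl(\sigma(\theta^e),\sigma(-4))\le c<1/32$. This proves item 1.

At $\theta^e$, the critic is the value function of the current policy. So
$\delta_i$ has mean zero given the history up to $s_i$, and the terms with $i>h$
in \eqref{eq:trunc} vanish. Thus
$G_k(\theta^e)=G_H(\theta^e)=\nabla_\theta J/\beta=0$ for all $k$. The divergence
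from $\pi^e$ is also minimized at $\theta^e$. This proves item 2.
\end{proof}

\section{Proof of Section~\ref{sec:ullr}}\label{app:ullr}

\subsection{Proof of Lemma~\ref{lm:oracle}}

Let $\GG_h$ be generated by both episodes, including rewards, up to the states
$s_h$ and $s_h'$ and before the actions at step $h$. Let $k$ range over
$1,\dots,H$, with $I_k=\emptyset$ and all associated terms zero beyond the last
window. Since $w_h$ is $\GG_h$-measurable, each $j_k$ is a stopping time and
$\one{h\in I_k}$ is $\GG_h$-measurable.

The variables $x_h$ and $\xi_h-\xi_h'$ are $\GG_{h+1}$-measurable and have mean
zero given $\GG_h$. Moreover,
\[
\E[x_hx_h^\top\mid\GG_h]=C_h,\qquad\E[x_h(\xi_h-\xi_h')\mid\GG_h]=0.
\]
The first identity uses the independence of the two actions. The second holds
because $\xi_h-\xi'_h$ has mean zero given $\GG_h$ and both actions. By
orthogonality of martingale increments,
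\begin{equation}\label{eq:orth}
\E\sum_kS_kS_k^\top=\E\bar C,\qquad
\E\Big[S_k\sum_{h\in I_k}(\xi_h-\xi_h')\Big]=0,\qquad
\E[S_kP]=0
\end{equation}
for every bounded $\GG_{j_k}$-measurable $P$.

For log-linear policies,
\[
\log\frac{\pi^\star(a|s)}{\pi_\theta(a|s)}=\lr{u}{\psi(s,a)}-\kappa(s),\qquad
\kappa(s)=\log\E_{a\sim\pi_\theta(\cdot|s)}\big[e^{\lr{u}{\psi(s,a)}}\big].
\]
At a narrow state, $\nu=\pi_\theta$ and
$|\lr{u}{\psi}|\le\norm{u}_F\norm{\psi}_{F^{-1}}\le1$. Using $e^t\le1+t+t^2$ for
$|t|\le1$, we obtain, for narrow $s$,
\begin{equation}\label{eq:narrow}
0\le\kappa(s)=\mathrm{KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi^\star(\cdot|s)\big)\le u^\top\Sigma(s)u\le\tr(F^{-1}\Sigma(s)).
\end{equation}
At a wide state, $\Sigma(s)=\frac14zz^\top$ with $\norm{z}_{F^{-1}}>1$. Thus, for
wide $s$,
\begin{equation}\label{eq:wide}
\tr(F^{-1}\Sigma(s))>1/4.
\end{equation}

Summing \eqref{eq:res} over a window gives
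\[
R_k=\lr{u}{S_k}+\sum_{h\in I_k}(\xi_h-\xi_h')-P_k-U_k+E_k,
\]
where
\begin{align*}
P_k&=(\kappa+\Delta)(s_{j_k})-(\kappa+\Delta)(s'_{j_k}),\\
U_k&=\sum_{j_k<h<j_{k+1}}\big(\kappa(s_h)-\kappa(s_h')\big),\\
E_k&=\Delta(s_{j_{k+1}})-\Delta(s'_{j_{k+1}}).
\end{align*}
The term $P_k$ may be large, but it is $\GG_{j_k}$-measurable. Let
$v=\E[u^\top\bar Cu]$. By \eqref{eq:orth}, and by the inequality
$|xy|\le x^2/4+y^2$ applied twice,
\begin{equation}\label{eq:main}
\E\lr{g}{u}=v+\E\sum_k\lr{u}{S_k}(E_k-U_k)\ge\frac v2-\E\sum_kE_k^2-\E\sum_kU_k^2.
\end{equation}

We have $|E_k|\le b$, and $E_k=0$ for the last window. Every other window
satisfies $\sum_{j_k<h\le j_{k+1}}w_h>1/4$, and these index sets are disjoint.
There are therefore at most $4\bar w$ such windows, and
$\sum_kE_k^2\le4b^2\bar w$.

By construction, $\sum_{j_k<h<j_{k+1}}w_h\le1/4$. By \eqref{eq:wide}, all states
appearing in $U_k$ are narrow. Then \eqref{eq:narrow} gives
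\[
|U_k|\le\sum_{j_k<h<j_{k+1}}u^\top C_hu\le\tfrac14,
\]
so $\sum_kU_k^2\le\frac14u^\top\bar Cu$. Substituting both bounds into
\eqref{eq:main} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:ullr}}

We first bound the size of the oracle's output.

\begin{lemma}\label{lm:size}
If $F\succeq F_1$, then $\tr\bar C\le H$, $\bar w\le Y^2$,
$\norm{g}_{F^{-1}}\le2HY^2$, and $\E\norm{g}^2_{F^{-1}}\le HY^2\,\E[\bar w]$.
\end{lemma}
\begin{proof}
For independent $a,\tilde a\sim\nu(\cdot|s)$, we have
$\tr\Sigma(s)=\frac12\E\norm{\phi(s,a)-\phi(s,\tilde a)}_2^2\le\frac12$. So
$\tr\bar C\le H$ and $\bar w\le4D^2H\le Y^2$.

In $R_k$, the critic's values telescope. The rewards, the initial values, and the
final values each contribute at most $H/\beta$, and the log-ratios contribute at
most $2HD$. Hence $|R_k|\le Y$. As $\norm{x_h}_2\le2$, we get
$\norm{g}_{F^{-1}}\le2D\cdot2HY\le2Y^2$. Finally,
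$\norm{g}^2_{F^{-1}}\le HY^2\sum_k\norm{S_k}^2_{F^{-1}}$, and the last sum has
mean $\E[\bar w]$ by \eqref{eq:orth}.
\end{proof}

Let $\E_n$ denote expectation given the first $n-1$ iterations. Put
$T_n=\E_n[\bar w_n]$ and $\Phi_n=\norm{u_n}^2_{F_n}$. By induction and
Lemma~\ref{lm:size}, we have $F_n\succeq F_1$, $\eta\bar w_n\le1$, and
$\rho_n\le1/2$ for all $n$. In particular, $F_{n+1}\succeq F_n/2$.

\paragraph{Step 1: The total uncertainty is logarithmic.}
We have $F_{n+1}\succeq(1-\rho_n)(F_n+\frac\eta2\bar C_n)$, and
$\det(I+A)\ge1+\tr A$ for $A\succeq0$. Therefore
\[
\log\frac{\det F_{n+1}}{\det F_n}\ge d\log(1-\rho_n)+\log\Big(1+\frac{\eta\bar w_n}2\Big)
\ge-2d\rho_n+\frac{\eta\bar w_n}4=\frac{\eta\bar w_n}8.
\]
On the other hand, $\frac\eta2\bar C_n\preceq\frac{\eta H}2I\preceq F_1\preceq F_n$
gives $F_{n+1}\preceq F_n+F_1$. So $F_{N+1}\preceq(N+1)F_1$, and on every run
\begin{equation}\label{eq:pot}
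\sum_{n=1}^N\bar w_n\le\frac{8d\log(N+1)}\eta.
\end{equation}

\paragraph{Step 2: The ellipsoid retains $\theta^\star$.}
By \eqref{eq:step} and the definition of $F_{n+1}$, we have
$\Phi_{n+1}\le\Phi_n+X_n$, where
\[
X_n=-\rho_n\big(\Phi_n-\norm{u_n}^2_{F_1}\big)+\frac\eta2u_n^\top\bar C_nu_n-2\eta\lr{g_n}{u_n}+2\eta^2\norm{g_n}^2_{F_n^{-1}}.
\]
Suppose $\Phi_n\le1$. The first two terms have opposite signs, and each has
magnitude at most $\eta\bar w_n/2$. Also $2\eta\norm{g_n}_{F_n^{-1}}\le1$. Thus
$|X_n|\le\eta\bar w_n/2+3\eta\norm{g_n}_{F_n^{-1}}$, and Lemma~\ref{lm:size} yields
\begin{equation}\label{eq:X}
\alpha|X_n|\le7\alpha\eta HY^2\le1,\qquad\E_n[X_n^2]\le19\eta^2HY^2T_n.
\end{equation}

Suppose in addition that $\Phi_n\ge1/2$. Since $\norm{u_n}^2_{F_1}\le1/4$,
Lemmas~\ref{lm:oracle} and~\ref{lm:size} give
\[
\E_n[X_n]\le\eta T_n\Big(-\frac1{64d}+8b^2+2\eta HY^2\Big)\le-\frac{\eta T_n}{256d}.
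\]
Here we used $8b^2\le1/(128d)$ and $2\eta HY^2\le1/(256d)$. Together with
\eqref{eq:X}, this implies
\[
\E_n[e^{\alpha X_n}]\le1+\alpha\E_n[X_n]+\alpha^2\E_n[X_n^2]
\le1+\frac{\alpha\eta T_n}{d}\Big(\frac{19}{5000}-\frac1{256}\Big)\le1.
\]
If instead $\Phi_n<1/2$, then $e^{\alpha\Phi_{n+1}}\le e^{\alpha/2+1}$ by
\eqref{eq:X}. Whenever $\Phi_n\le1$, we therefore have
\[
\E_n[e^{\alpha\Phi_{n+1}}]\le e^{\alpha\Phi_n}+e^{\alpha/2+1}.
\]
Let $n^\dagger$ be the first $n$ with $\Phi_n>1$. As $\Phi_1\le1/4$, induction
gives $\E[\exp(\alpha\Phi_{\min\{N,n^\dagger\}})]\le Ne^{\alpha/2+1}$. By Markov's
inequality,
\begin{equation}\label{eq:fail}
\Pb(n^\dagger\le N)\le Ne^{1-\alpha/2}=1/N.
\end{equation}

\paragraph{Step 3: Uncertainty bounds suboptimality.}
Suppose $\Phi_n\le1$. The policies $\pi_{\theta_n}$ and $\nu$ agree until the
first wide state. Before that state, the per-step divergence in Lemma~\ref{lm:pd}
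is bounded by \eqref{eq:narrow}. From that state on, it totals at most $HD$. By
\eqref{eq:wide},
\begin{align*}
\frac{J(\pi^\star)-J(\pi_{\theta_n})}{\beta}
&\le\E_\nu\sum_{h:\,s_h\text{ narrow}}\tr(F_n^{-1}\Sigma(s_h))+HD\,\Pb_\nu(\text{some $s_h$ is wide})\\
&\le4HD\,\E_\nu\sum_{h=1}^H\tr(F_n^{-1}\Sigma(s_h))=2HD\,T_n\le YT_n.
\end{align*}
If $\Phi_n>1$, the left side is at most $HD$. Averaging over $n$, taking
expectations, and applying \eqref{eq:pot} and \eqref{eq:fail} proves the theorem.
\qed

\subsection{Proof of Corollary~\ref{co:rollout}}

Let $\hat V$ be the expert's expected remaining reward. In each iteration, compute
$\bar C$ and $\bar w$ from one pair of episodes as before; this does not use the
critic.

For the gradient, draw $t$ uniformly from $\{2,\dots,H+1\}$ and run $\nu$ for
$t-1$ steps in a second pair of episodes. Let the expert finish both. The states up
to step $t$ determine whether $t=j_{k+1}$ for some $k$. If not, return
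$\tilde g=0$. If so, return $\tilde g=HS_k\tilde R_k$. Here $\tilde R_k$ is the
telescoped form of $R_k$, with the critic's values at step $t$ replaced by the
expert's observed returns and those at step $j_k$ replaced by zero.

The first replacement is unbiased given $\GG_t$. The second does not change the
mean, by \eqref{eq:orth}. Hence $\E\tilde g=\E g$. We still have
$|\tilde R_k|\le Y$, so
\[
\norm{\tilde g}_{F^{-1}}\le2HY^2,\qquad
\E\norm{\tilde g}^2_{F^{-1}}\le HY^2\,\E\sum_k\norm{S_k}^2_{F^{-1}}=HY^2\,\E[\bar w].
\]
Thus Lemmas~\ref{lm:oracle} and~\ref{lm:size} hold for $\tilde g$. The proof of
Theorem~\ref{th:ullr} uses no other property of $g$. \qed

\section{Proof of Section~\ref{sec:sif}}\label{app:sif}

Let $\omega_h=q_hL_h=\prod_{i\le h}\pi^\star(a_i|s_i)/\nu(a_i|s_i)$. We use two
facts throughout. First, concavity gives
\begin{equation}\label{eq:concave}
\lr{\Psi_h}{\theta^\star-\theta}\ge\log L_h,\qquad\text{and also}\quad\norm{\Psi_h}_2\le H.
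\end{equation}
Second, suppose $m_1,\dots,m_{h-1}$ are calibrated and no alarm occurs before step
$h$. Then $L_{h-1}\le e^{2B+1}$ by \eqref{eq:Z}. Since
$q_{h-1}\le(1+1/H)^H\le e$ and $\pi^\star/\nu\le(H+1)|\Abb|$, it follows that
\begin{equation}\label{eq:omega}
\omega_h\le\Omega.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:sif}}

Let $z=\exp(-\Delta(s_1)-m_H)$. Since $\Delta(s_{H+1})=0$, calibration gives
$z\in[e^{-B},e^B]$. Without an alarm, $\tau=H$ and $W=z\omega_\tau$ by
\eqref{eq:Z}. With an alarm, $e^B\omega_\tau\le W\le e^{3B}\omega_\tau$ and
$\log L_\tau\ge1$. In both cases,
\[
W\le e^{3B}\Omega,\qquad W\log L_\tau\ge z\,\omega_\tau\log L_\tau.
\]
The first inequality gives the bound on $\norm{g}_2$.

Let $f(x)=x\log x-x+1\ge0$. Since $\tau$ is a bounded stopping time,
$\E_{\pi_\theta}[L_\tau\mid s_1]=1$. The factor $z$ depends only on $s_1$. So
\eqref{eq:concave} and a change of measure give
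\begin{equation}\label{eq:f}
\E\lr{g}{\theta^\star-\theta}\ge\E_{\pi_\theta}[zL_\tau\log L_\tau]
=\E_{\pi_\theta}[zf(L_\tau)]\ge e^{-B}\,\E_{\pi_\theta}[f(L_\tau)].
\end{equation}

We claim that $x-1-\log x\le(1+HD)f(x)$ for $x\ge e^{-HD}$. For $x\ge1$, the
inequality $(x+1)\log x\ge2(x-1)$ gives $x-1-\log x\le f(x)$. For $x=e^{-t}$ with
$t\ge0$, the inequality $x-1-\log x\le(1+t)f(x)$ rearranges to
$1+t+t^2/2\le e^t$. This proves the claim.

Each step changes $\log L_h$ by at most $D$. At an alarm, $f(L_\tau)\ge f(e)=1$.
Hence, by Lemma~\ref{lm:pd},
\begin{align*}
\frac{J(\pi^\star)-J(\pi_\theta)}\beta=\E_{\pi_\theta}[-\log L_H]
&\le\E_{\pi_\theta}[L_\tau-1-\log L_\tau]+HD\,\Pb_{\pi_\theta}(\text{alarm})\\
&\le(1+2HD)\,\E_{\pi_\theta}[f(L_\tau)].
\end{align*}
Combining this with \eqref{eq:f} and $1+2HD\le3HD$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:sif}}

We first analyze the calibration phase. As long as all numbers chosen so far are
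calibrated, each update uses a prefix with $\log L_i\ge1$. By \eqref{eq:concave},
it decreases $\norm{\theta-\theta^\star}_2^2$ by at least $2/H^2-1/H^2=1/H^2$.
There are thus at most $H^2D^2$ updates, and $M$ batches suffice.

Consider a batch for step $h$, with $m_1,\dots,m_{h-1}$ calibrated. Let $p$ be the
probability under $\nu$ of an alarm before step $h$, and let
$X=\omega_h\one{\text{no alarm before }h}$. By \eqref{eq:omega}, we have
$X\in[0,\Omega]$ and
\[
\E_\nu[X]=1-\Pb_{\pi^\star}(\text{alarm before }h)\in[1-\Omega p,\,1].
\]
If $p\ge1/(4\Omega)$, the batch is free of such alarms with probability at most
$e^{-n_0/(4\Omega)}$. If $p<1/(4\Omega)$, Hoeffding's inequality shows that the
batch mean of $X$ lies in $[1/2,5/4]$, except with probability at most
$2e^{-n_0/(8\Omega^2)}$. In either case, except with probability $1/(MN)$, a batch
that sets $m_h$ has a mean $\bar\omega$ of $\omega_h$ with $|\log\bar\omega|\le1$.

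The quantity $\Delta(s_{h+1})-\Delta(s_1)$ ranges over an interval of length at
most $2b$. By \eqref{eq:Z}, $e^{m_h}/\bar\omega$ is a weighted average of its
exponentials, so $m_h-\log\bar\omega$ lies in the same interval. Therefore $m_h$ is
calibrated when $|\log\bar\omega|\le1$. A union bound over the batches shows that
calibration succeeds with probability at least $1-1/N$.

On this event, let $G=He^{3B}\Omega$. Summing \eqref{eq:step} with
$\eta=D/(G\sqrt N)$ gives $\sum_{n=1}^N\lr{g_n}{u_n}\le DG\sqrt N$. Off this event,
the suboptimality is at most $\beta HD$. Lemma~\ref{lm:sif} now yields
\[
\E[J(\pi^\star)-J(\pi_{\theta_K})]\le\frac{3\beta H^2D^2e^{4B}\Omega}{\sqrt N}+\frac{\beta HD}N.
\]
Since $e^{4B}\Omega=e^{12b+8}(H+1)|\Abb|$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{pr:lower}}

Take a binary tree of depth $H=b$, with $\Abb=\{0,1\}$, uniform $\mu$, and
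$\beta=1/b$. The last step gives reward $1$ on reaching one hidden leaf, and all
other rewards are zero. Then $V^\star\in[0,1]$, so $\hat V=0$ satisfies
Assumption~\ref{as:critic}.

Let $\phi(s,a)=a\,\mathbf e_s$, with one coordinate for each state. The optimal
policy has parameter $\theta^\star_s=(Q^\star(s,1)-Q^\star(s,0))/\beta$. This is
zero off the path to the hidden leaf and at most $b$ in magnitude on it. So
Assumption~\ref{as:real} holds with $\Theta$ the ball of radius $b^{3/2}$.

Following the path gives $J(\pi^\star)\ge1-\log2>0.3$. For any policy, $J(\pi)$ is
at most its probability of reaching the hidden leaf. Choose the leaf uniformly at
random, run the algorithm, and then run its output for one more episode. Until the
leaf is reached, the observations agree with those of the tree with no reward. On
that tree at most $N+1$ leaves are visited, so the hidden leaf is reached with
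probability at most $(N+1)2^{-b}$. The claimed bound thus holds on average over the
leaf, and hence for some leaf. \qed

\end{document}
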